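# On Tolerant Testing of Gaussian Multi-index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to decide whether a classifier on Gaussian space is close to a multi-index model with $k$ directions, also called a linear $k$-junta. For models of surface area at most $s$, De, Mossel and Neeman gave a noiseless tester with $\mathrm{poly}(k,s,1/\varepsilon)$ queries and a noise-tolerant tester with $k^{\mathrm{poly}(s/\varepsilon)}$ queries. We prove that no tolerant tester with polynomial query complexity exists, even if it is adaptive and computationally unbounded.

For $s=k$ and any small fixed $\eta$, distinguishing distance $\eta$ from distance $1/2-\eta$ takes $k^{\Omega(\log k/\log\log k)}$ queries. More generally, polynomially many queries cannot tolerate noise $k^{-o(1)}$, whereas they can tolerate noise of order $k^{-2}$. Estimating the distance to accuracy $\varepsilon$ is harder still. For $s=\mathrm{poly}(k/\varepsilon)$ it takes $k^{\Omega(\varepsilon^{-4})}$ queries when $\varepsilon\ge k^{-1/5}$, and $2^{\Omega(k)}$ queries when $\varepsilon\le k^{-1/4}$. An exponential dependence on a power of $s/\varepsilon$ is therefore necessary. The proofs hide a subspace in the spectral measure of a stationary Gaussian field.

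## 1. Introduction

### 1.1 Background

A multi-index model is a function $x\mapsto\varphi(W^\top x)$ on $\mathbb R^n$, where $W$ has $k$ columns and the link function $\varphi$ is arbitrary. Such models underlie sufficient dimension reduction and much of the theory of feature learning. Before fitting one, it is natural to ask whether a given black-box predictor has this form at all. One hopes that checking is much cheaper than fitting, since learning a general link function has a cost exponential in $k$.

Without noise, this hope is justified. De, Mossel and Neeman [DMN19] showed that Boolean multi-index models of Gaussian surface area at most $s$ can be tested with $\mathrm{poly}(k,s,1/\varepsilon)$ queries, whatever the dimension $n$. They also showed that some regularity assumption of this kind is needed.

A real predictor is at best *close* to a multi-index model, so the relevant problem is tolerant testing [PRR06]. In later work, the same authors [DMN21] estimated the distance to the class within $\varepsilon$ using $k^{\mathrm{poly}(s/\varepsilon)}$ queries. To our knowledge this is the best published bound, and it is the one used in recent applications [Nad26]. We know of no superpolynomial lower bound. This leaves the following question.

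> *Can Gaussian multi-index models be tolerantly tested with $\mathrm{poly}(k,s,1/\varepsilon)$ queries? If not, can polynomially many queries at least tolerate a small constant amount of noise?*

We answer both parts in the negative.

### 1.2 Going beyond noiseless testing

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. For Borel functions $f,g:\mathbb R^n\to\{\pm1\}$, put $\mathrm{dist}(f,g)=\gamma_n(f\ne g)$. Then $\langle f,g\rangle=1-2\,\mathrm{dist}(f,g)$ in $L^2(\gamma_n)$. The Gaussian surface area of $g$ is
$$\Gamma(g)=\liminf_{\delta\downarrow0}\frac{\gamma_n(S_\delta\setminus S)}{\delta},\qquad S=g^{-1}(1),$$
where $S_\delta$ is the $\delta$-neighbourhood of $S$.

Let $\mathcal J_k$ be the class of Boolean functions that depend only on the projection of $x$ onto some subspace of dimension at most $k$. Let $\mathcal J_{k,s}$ consist of those with $\Gamma(g)\le s$. For a class $\mathcal J$, we write $\mathrm{dist}(f,\mathcal J)=\inf_{g\in\mathcal J}\mathrm{dist}(f,g)$ and $\mathrm{cor}(f,\mathcal J)=\sup_{g\in\mathcal J}\langle f,g\rangle$.

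**Definition 1 (Tolerant tester).** Let $k'\ge k$. A *$(k,k',s;\varepsilon_1,\varepsilon_2)$-tester* is a randomized algorithm that queries $f$ at adaptively chosen points and, with probability at least $2/3$,

- accepts if $\mathrm{dist}(f,\mathcal J_{k,s})\le\varepsilon_1$;
- rejects if $\mathrm{dist}(f,\mathcal J_{k'})\ge\varepsilon_2$.

Such a tester need only reject functions that are far from all models with $k'$ directions, of any surface area. This is easier than the task solved in [DMN21], so our lower bounds apply to that task too.

### 1.3 Spectral representation

Once the link function is optimized away, the quality of a subspace $E$ for a function $h$ is measured by a two-point correlation. It is the expectation of $h(X)h(Y)$, where $X$ and $Y$ agree on $E$ and are independent on $E^\perp$. If $h$ is a stationary random field with spectral measure $\varrho$, this correlation has mean
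$$\int e^{-|P_{E^\perp}\xi|^2}\,d\varrho(\xi).$$
So $E$ is a good subspace when $\varrho$ puts much of its mass near $E$.

On the other hand, noisy queries to a Gaussian field reveal $\varrho$ only through approximate values of its characteristic function. It therefore suffices to hide a heavy subspace in a distribution whose characteristic function barely reacts to it.

### 1.4 Main Results

**First main result: the limit of polynomial tolerance.** The first bound holds even when the two distances are near the opposite ends of their range.

**Theorem (informal version of Theorem 10).** *Let $s=k$ and $t=\log k/\log(1/\eta)$. Distinguishing functions that are $\eta$-close to $\mathcal J_{k,s}$ from functions that are $(1/2-\eta)$-far from every model with $k+k^{0.9}$ directions takes $k^{\Omega(t/\log t)}$ queries.*

The bound is superpolynomial whenever $\eta=k^{-o(1)}$. It also applies to finding any useful subspace (Corollary 12).

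**Second main result: the cost of estimating the distance.**

**Theorem (informal version of Theorem 11).** *For $s=O(\sqrt k/\varepsilon^5)$, tolerant testing with gap $\varepsilon$ takes $\binom{k+\lceil\varepsilon^{-4}\rceil}{k}^{\Omega(1)}$ queries.*

At $\varepsilon=k^{-1/4}$ this is $2^{\Omega(k)}=2^{\Omega(\sqrt{s/\varepsilon})}$. For these parameters, the bound of [DMN21] is optimal up to the polynomial in its exponent, while noiseless testing takes $\mathrm{poly}(k)$ queries.

**The small-noise regime.** In the other direction, polynomially many queries tolerate noise of order $\varepsilon^3/s^2$ (Proposition 14). Take $s=k$ and a constant rejection distance. For every sufficiently large constant $A$, the largest noise level that $k^A$ queries can tolerate is then $k^{-\Theta_A(1)}$.

### 1.5 Further Related Works

**Tolerant testing.** Fischer and Fortnow [FF06] separated tolerant from standard testing using properties built from probabilistically checkable proofs. For coordinate juntas on the hypercube, lower bounds exponential in $\sqrt k$ are known for *non-adaptive* tolerant testers [CDL+24, NP24]. For adaptive testers, Chen and Patel [CP23] proved the bound $k^{\Omega(\log(1/\varepsilon))}$, which is polynomial at a constant gap; see also [TY26]. Our results concern a different class and do not imply bounds for coordinate juntas.

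**Multi-index models.** Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKK+24] use queries to find a subspace that competes with the best $k$-dimensional one, at the price of a polynomially larger dimension. Corollary 12 shows that some increase in dimension is unavoidable. From Bietti, Bruna and Pillaud-Vivien [BBP23] we use the expression of the optimal correlation as a function of a cross-covariance matrix, and the formula for its gradient (Lemma 2).

**Statistical query lower bounds.** Our spectral measures use known ingredients. Hiding a Gauss–Hermite rule along a random direction is due to Diakonikolas, Kane and Stewart [DKS17]. Singular hidden laws, and the detection of a heavy hyperplane, were treated in [DKRS23]. Lifting by polynomial features was used for halfspaces by Daniely [Dan16] and by Diakonikolas and Kane [DK22]. Finding a heavy subspace is the robust subspace recovery problem of [HM13].

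Our main new step is Proposition 3. It turns such distributions into unconditional lower bounds against algorithms that evaluate a function wherever they like.

### 1.6 Roadmap through the Article

Section 2 collects facts about correlations and Gaussian fields. Section 3 proves the reduction from spectral measures to testing. Section 4 constructs the measures and proves the main theorems. Section 5 gives the tester for small noise. Three auxiliary lemmas are proved in the Appendix.

**General mathematical notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $\mathrm{sign}(0)=1$. Norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to the Gaussian measure. The matrix $P_E$ is the orthogonal projection onto $E$, and $\hat\mu$ is the characteristic function of a law $\mu$. The orthonormal Hermite polynomials of $L^2(\gamma_1)$ are denoted $H_i$.

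## 2. Preliminaries

### 2.1 Optimizing over the link function

For a subspace $E$, let $\Pi_Eh(x)=\mathbb E[h(X)\mid P_EX=P_Ex]$ with $X\sim\gamma_n$. The largest correlation of $h$ with a Boolean function of $P_Ex$ is $\|\Pi_Eh\|_1$, attained by $\mathrm{sign}(\Pi_Eh)$. Hence, for any $h\in L^2(\gamma_n)$,
$$\mathrm{cor}(f,\mathcal J_{n-1})\le\|f-h\|_1+\sup_{|w|=1}\|\Pi_{w^\perp}h\|_2.\tag{1}$$

For a symmetric matrix $0\preceq S\preceq I$, let $\ell_h(S)=\mathbb E[h(X)h(Y)]$. Here $X,Y$ are jointly Gaussian, each has law $\gamma_n$, and $\mathbb E[XY^\top]=S$.

**Lemma 2.** *We have $\|\Pi_Eh\|_2^2=\ell_h(P_E)$. If $h$ belongs to the Sobolev space $H^1(\gamma_n)$, then for unit vectors $w,w'$,*
$$\big|\,\|\Pi_{w^\perp}h\|_2^2-\|\Pi_{w'^\perp}h\|_2^2\,\big|\le|w-w'|\,\|\nabla h\|_2^2 .$$

*Proof.* For $S=P_E$, the vectors $X,Y$ share their projection onto $E$ and are independent given it. This proves the identity. The Gaussian interpolation formula gives $\nabla\ell_h(S)=\mathbb E[\nabla h(X)\nabla h(Y)^\top]$; see the proposition "Correlation Gradients" in [BBP23]. Integrating along a segment and applying Cauchy–Schwarz yields
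$$|\ell_h(S)-\ell_h(S')|\le\|S-S'\|_{\rm op}\|\nabla h\|_2^2.$$
Finally, $\|ww^\top-w'w'^\top\|_{\rm op}\le|w-w'|$. ∎

### 2.2 Stationary Gaussian fields

Let $\varrho$ be a symmetric probability law on $\mathbb R^n$ with moments of all orders. There is a centred Gaussian field $G$ with smooth sample paths and covariance $\mathbb E[G(x)G(y)]=\hat\varrho(x-y)$. We use the following standard facts; see [AT07] for background.

**(F1)** The value $G(x)$ is standard normal and independent of $\nabla G(x)$. Moreover,
$$\mathbb E|\nabla G(x)|^2=\int|\xi|^2d\varrho,\qquad\mathbb E(G(x)-G(y))^2\le|x-y|^2\int|\xi|^2d\varrho.$$
The supremum of $\|\nabla^2G\|_{\rm op}$ over a ball has moments of all orders.

**(F2)** If $\varrho$ is supported on a subspace $E$, then almost surely $G(x)=G(P_Ex)$ for all $x$.

**(F3)** Suppose a Gaussian vector in a Hilbert space has a covariance operator of norm at most $\lambda$. Then a $\Lambda$-Lipschitz function of it exceeds its mean by $\delta$ with probability at most $\exp(-\delta^2/(2\Lambda^2\lambda))$.

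We also use Sheppard's formula: two centred jointly Gaussian variables with correlation $\cos\theta$, $\theta\in[0,\pi]$, have different signs with probability $\theta/\pi$.

## 3. From spectral measures to query lower bounds

### 3.1 Statement of the reduction

**Proposition 3 (Reduction).** *There are absolute constants $n_0$ and $C_0\ge1$ with the following property. Let $n\ge n_0$, $1\le j\le D\le n/2$, $\sigma\in(0,1/2]$, $\alpha\in(0,1)$ and $B\le(n/\sigma)^{10}$.*

*Let $\mu_0$ and $(\mu_v)$, with $v$ random, be symmetric laws on $\mathbb R^D$ with moments of all orders and $\int|\xi|^2d\mu\le B^2$. Assume:*

1. *each $\mu_v$ gives mass at least $\alpha$ to a linear subspace $E_v$ of codimension $j$;*
2. *$\hat\mu_0\ge0$, and $\int e^{-(w\cdot\xi)^2/2}d\mu_0(\xi)\le\sigma^2$ for every unit vector $w$;*
3. *$\mathbb E_v|\hat\mu_v(u)-\hat\mu_0(u)|^2\le\Delta^2$ for every $u\in\mathbb R^D$.*

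*Put $s=C_0(B/\sqrt\alpha+\sqrt n/\sigma^2)$. Then every algorithm that distinguishes*
$$\mathrm{cor}(f,\mathcal J_{n-j,s})\ge\tfrac2\pi\arcsin\sqrt\alpha-C_0\sigma\qquad\text{from}\qquad\mathrm{cor}(f,\mathcal J_{n-1})\le C_0\sigma,$$
*with probability at least $2/3$ for all such $f:\mathbb R^n\to\{\pm1\}$, makes at least $\sigma/(3\sqrt\Delta)$ queries.*

The rest of this section proves the proposition.

### 3.2 The random classifiers

To a symmetric law $\mu$ on $\mathbb R^D$ we associate the field $G$ on $\mathbb R^n$ with spectral measure $\mu\otimes\mathcal N(0,\sigma^{-4}I_{n-D})$. Its covariance function is
$$K(u,u')=\hat\mu(u)\,e^{-|u'|^2/(2\sigma^4)},\qquad(u,u')\in\mathbb R^D\times\mathbb R^{n-D}.$$

The added coordinates provide concentration. Viewed in $L^2(\gamma_n)$, the field has a covariance operator whose norm is bounded by its Hilbert–Schmidt norm. For independent $X,Y\sim\gamma_n$, the latter is
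$$\big(\mathbb E\,K(X-Y)^2\big)^{1/2}\le(1+4\sigma^{-4})^{-(n-D)/4}\le\sigma^{n/2}.\tag{2}$$

Let $B_1^2=B^2+n\sigma^{-4}$. Partition $\mathbb R^n$ into congruent cubes of diameter $\sigma/B_1$, and let $[x]$ be the centre of the cube containing $x$. Attach an independent standard normal variable $Z_{[x]}$ to each centre. For $\mu=\mu_0$ or $\mu=\mu_v$, define
$$f(x)=\mathrm{sign}\big(G([x])+\sigma Z_{[x]}\big).$$

We compare $f$ with a regular function. Let $\psi(y)=\max(-1,\min(1,y/\sigma))$. By (F1), the variables $G([x])+\sigma Z_{[x]}$ and $G(x)$ are at mean-square distance at most $\sqrt2\sigma<1$. Their angle $\theta$ is therefore acute with $\sin\theta\le\sqrt2\sigma$, and their signs differ with probability $\theta/\pi\le\sigma$. Also $\mathbb P(|G(x)|\le\sigma)\le\sigma$. Hence
$$\mathbb E\|\mathrm{sign}(G)-\psi(G)\|_1\le\sigma,\qquad\mathbb E\|f-\psi(G)\|_1\le3\sigma.\tag{3}$$

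### 3.3 The null model

**Lemma 4.** *If $\mu=\mu_0$, then $\mathrm{cor}(f,\mathcal J_{n-1})\le303\sigma$ with probability at least $0.97$.*

*Proof.* Let $h=\psi(G)$.

*A fixed direction.* The function $\psi$ is odd and bounded by one, and $0\le K\le1$. Writing $\psi=\sum_{i\ge1}\psi_iH_i$, we get
$$\mathbb E[h(x)h(y)]=\sum_{i\ge1}\psi_i^2K(x-y)^i\le K(x-y).$$
Fix a unit vector $w=(w_1,w_2)\in\mathbb R^D\times\mathbb R^{n-D}$, and let $T\sim\mathcal N(0,2)$. Lemma 2 gives $\mathbb E\|\Pi_{w^\perp}h\|_2^2\le\mathbb E\,K(Tw)$.

If $|w_1|^2\ge1/2$, then assumption 2 gives
$$\mathbb E\,K(Tw)\le\mathbb E\,\hat\mu_0(Tw_1)=\int e^{-(w_1\cdot\xi)^2}d\mu_0\le\sigma^2.$$
Otherwise $|w_2|^2\ge1/2$, and $\mathbb E\,K(Tw)\le(1+2|w_2|^2\sigma^{-4})^{-1/2}\le\sigma^2$.

The map $G\mapsto\|\Pi_{w^\perp}\psi(G)\|_2$ is $\sigma^{-1}$-Lipschitz on $L^2(\gamma_n)$. By (F3) and (2),
$$\mathbb P\big(\|\Pi_{w^\perp}h\|_2>2\sigma\big)\le\exp\big(-\tfrac12\sigma^{4-n/2}\big).$$

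*All directions.* Take a net of the unit sphere with mesh $\sigma^4/(100B_1^2)$. By the bound on $B$, it can be chosen with at most $\exp(Cn\log(n/\sigma))$ points. Since $\sigma^{4-n/2}\ge2^{n/2-5}/\sigma$, a union bound applies for $n\ge n_0$. With probability at least $0.99$, we have $\|\Pi_{w^\perp}h\|_2\le2\sigma$ on the whole net.

By (F1), (3) and Markov's inequality, each of the events
$$\|\nabla h\|_2^2\le100B_1^2/\sigma^2,\qquad\|f-h\|_1\le300\sigma$$
also has probability at least $0.99$. When all three events hold, Lemma 2 gives $\|\Pi_{w^\perp}h\|_2^2\le5\sigma^2$ for every unit $w$. We conclude by (1). ∎

### 3.4 The planted model

**Lemma 5.** *If $\mu=\mu_v$, then with probability at least $0.97$ there is $g\in\mathcal J_{n-j}$ such that*
$$\Gamma(g)\le100\big(B/\sqrt\alpha+\sqrt n/\sigma^2\big),\qquad\langle f,g\rangle\ge\tfrac2\pi\arcsin\sqrt\alpha-403\sigma .$$

*Proof.* Write $\mu_v=\alpha\mu'+(1-\alpha)\mu''$, where $\mu'=\mu_v(\cdot\mid E_v)$. By assumption 1, $\mu''$ is also a symmetric probability law. We may therefore realize
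$$G=\sqrt\alpha\,G'+\sqrt{1-\alpha}\,G'',$$
where $G',G''$ are independent fields associated with $\mu',\mu''$. Let $g=\mathrm{sign}(G')$. By (F2), $g\in\mathcal J_{n-j}$.

*Surface area.* Let $S=\{G'\ge0\}$, and let $M_x$ be the supremum of $\|\nabla^2G'\|_{\rm op}$ over the unit ball around $x$. If $\delta<1$ and $x\in S_\delta\setminus S$, Taylor's formula shows that
$$M_x>\delta^{-1/2}\qquad\text{or}\qquad-\delta|\nabla G'(x)|-\delta^{3/2}\le G'(x)<0.$$
By (F1), the probability of this is at most $\delta\,\mathbb E|\nabla G'(0)|+o(\delta)$. The bound is uniform in $x$ by stationarity. Integrating in $x$ and applying Fatou's lemma along $\delta=1/i$, we find that $\Gamma(g)$ is bounded by a random variable of mean at most
$$\mathbb E|\nabla G'(0)|\le\big(B^2/\alpha+n\sigma^{-4}\big)^{1/2}.$$
Markov's inequality gives the claimed bound on $\Gamma(g)$ with probability at least $0.99$.

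*Correlation.* Let $\Psi=\langle\psi(G),\psi(G')\rangle$. Sheppard's formula and the first bound in (3), which also holds for $G'$, give
$$\mathbb E\Psi\ge\tfrac2\pi\arcsin\sqrt\alpha-2\sigma.$$
As a function of $(G',G'')$, $\Psi$ is $2/\sigma$-Lipschitz, and (2) applies to both fields. By (F3), $\Psi\ge\mathbb E\Psi-\sigma$ with probability at least $0.99$ when $n\ge n_0$. Finally,
$$|\langle f,g\rangle-\Psi|\le\|f-\psi(G)\|_1+\|g-\psi(G')\|_1.$$
The right side has mean at most $4\sigma$, so it is at most $400\sigma$ with probability at least $0.99$. ∎

### 3.5 Adaptive queries

We give the algorithm more information than it asks for: a query at $x$ returns the real number $G([x])+\sigma Z_{[x]}$. We may then assume that it queries exactly $N$ distinct cube centres. Fix its random seed. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the answer vector $y\in\mathbb R^N$ under $\mu_0$ and $\mu_v$.

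**Lemma 6.** *We have $\mathbb E_v\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le N^2\Delta/\sigma^2$.*

*Proof.* The vector $y$ determines the queries $x_1,\dots,x_N$. For $*\in\{0,v\}$, let $K_*$ be the covariance function of the field, and put
$$C_*=C_*(y)=\big(K_*(x_i-x_l)\big)_{i,l\le N}+\sigma^2I.$$
There are countably many possible query sequences. Whether a given sequence occurs is determined by the answers at its own points. Therefore the density of $\mathbb P_*$ at $y$ equals the $\mathcal N(0,C_*(y))$ density at $y$, and
$$\log\frac{d\mathbb P_0}{d\mathbb P_v}(y)=\frac12\log\frac{\det C_v}{\det C_0}+\frac12y^\top(C_v^{-1}-C_0^{-1})y.$$

Let $\zeta=\|C_v-C_0\|_{\rm op}/\sigma^2$. Both matrices dominate $\sigma^2I$, so $C_v\preceq(1+\zeta)C_0$ and $C_v^{-1}\preceq(1+\zeta)C_0^{-1}$. Hence
$$\log\frac{d\mathbb P_0}{d\mathbb P_v}(y)\le\frac\zeta2\big(N+y^\top C_0^{-1}y\big).$$

For each fixed $y$, assumption 3 gives
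$$\mathbb E_v\zeta\le\sigma^{-2}\big(\mathbb E_v\|C_v-C_0\|_F^2\big)^{1/2}\le N\Delta/\sigma^2.$$
Under $\mathbb P_0$, the quantity $y^\top C_0^{-1}y$ is the sum of the $N$ squared standardized prediction errors of $y_i$ given $y_1,\dots,y_{i-1}$. Each of these errors is conditionally standard normal, so the sum has mean $N$. Since $\mathbb P_0$ does not depend on $v$, we may average over $v$ first and then over $y$. ∎

*Proof of Proposition 3.* Take the constant $C_0=403$. By Lemmas 4 and 5, a correct algorithm accepts with probability at least $0.97\cdot\frac23$ under every $\mu_v$, and at most $\frac13+0.03$ under $\mu_0$. The difference exceeds $1/4$. By Lemma 6 and the inequalities of Pinsker and Jensen, its average over $v$ is at most $N\sqrt{\Delta/2}/\sigma$. Thus $N\ge\sigma/(3\sqrt\Delta)$. ∎

## 4. Hiding a subspace: the lower bounds

### 4.1 A hidden direction

Let $A$ be a random variable whose law is the $q$-point Gauss–Hermite quadrature rule, with $q\ge2$. It is supported on the zeros of $H_q$, and its moments agree with those of $\gamma_1$ up to order $2q-1$ [Sze39]. Most of its mass lies on about $\sqrt q$ of its atoms.

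**Lemma 7.** *We have $\mathbb Ee^{A^2/4}\le\sqrt2$. For each integer $d\ge1$, some set of at most $d$ atoms has mass at least $1-\sqrt2\,e^{-d^2/(4q)}$. Some atom has mass at least $1/(4\sqrt q)$.*

Let $r=2p+1$ with $p\ge8$, and let $v$ be uniform on the unit sphere of $\mathbb R^r$. Let $\nu_v$ be the law of $Av+P_{v^\perp}z$, where $z\sim\gamma_r$ is independent of $A$.

**Lemma 8.** *For every continuous $\phi:\mathbb R^r\to[0,1]$,*
$$\mathbb E_v\Big(\int\phi\,d\nu_v-\int\phi\,d\gamma_r\Big)^2\le C\binom{p+q}{q}^{-1/4}.$$

For the null model we need to know that a normalized polynomial cannot be tiny on almost all of Gaussian space.

**Lemma 9.** *Let $Q\ge0$ be a polynomial of degree at most $2d$ with $\int Q\,d\gamma_r=1$. For $0<b\le2d$,*
$$\gamma_r\big(Q\ge(32d/b)^{-2d}\big)\ge e^{-b}.$$

These three lemmas are proved in the Appendix.

### 4.2 The spectral measures

Fix integers $1\le d<q$ and $j,L\ge1$, and a scale $R>0$. Let $m=\binom{r+d}{d}$. Let $\Phi:\mathbb R^r\to\mathbb R^m$ list an orthonormal basis, in $L^2(\gamma_r)$, of the polynomials of degree at most $d$. Consider the random matrix
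$$\xi=R\sum_{i=1}^L\Phi(z_i)\,\omega_i^\top\in\mathbb R^{m\times j}\cong\mathbb R^D,\qquad D=mj,$$
where the $\omega_i\sim\gamma_j$ and the $z_i$ are all independent. Let $\mu_0$ be its law when $z_i\sim\gamma_r$, and $\mu_v$ its law when $z_i\sim\nu_v$. These laws are symmetric and have moments of all orders. We record four properties.

**Second moments.** The polynomial $|\Phi|^2$ has degree $2d\le2q-1$, so it has mean $m$ under both $\gamma_r$ and $\nu_v$. We may take
$$B^2=R^2Lmj.\tag{4}$$

**A heavy subspace.** Let $\mathcal A$ be a set of at most $d$ atoms of $A$. Then $\prod_{x\in\mathcal A}(v\cdot z-x)=c_v\cdot\Phi(z)$ for some nonzero $c_v\in\mathbb R^m$. The subspace $E_v=\{\xi:c_v^\top\xi=0\}$ has codimension $j$, and
$$\mu_v(E_v)\ge\mathbb P(A\in\mathcal A)^L.\tag{5}$$

**The null measure.** Let $\|W\|_F=1$, and put $Q_W(z)=|W^\top\Phi(z)|^2$. This is a nonnegative polynomial of degree at most $2d$ with Gaussian mean one. Given the $z_i$, the variable $\langle W,\xi\rangle$ is centred normal with variance $R^2\sum_iQ_W(z_i)$. Therefore
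$$\int e^{-\langle W,\xi\rangle^2/2}d\mu_0=\mathbb E\Big(1+R^2\sum_{i=1}^LQ_W(z_i)\Big)^{-1/2}.\tag{6}$$

**Characteristic functions.** Let $\phi_U(z)=\exp(-R^2|U^\top\Phi(z)|^2/2)$. Then $\hat\mu_0(U)=(\int\phi_U\,d\gamma_r)^L\ge0$ and $\hat\mu_v(U)=(\int\phi_U\,d\nu_v)^L$. The map $x\mapsto x^L$ is $L$-Lipschitz on $[0,1]$. By Lemma 8, assumption 3 holds with $\Delta=CL\binom{p+q}{q}^{-1/8}$.

Whenever its other assumptions hold, Proposition 3 thus gives the lower bound
$$N\ge c\,\sigma L^{-1/2}\binom{p+q}{q}^{1/16}.\tag{7}$$

### 4.3 Statement of the lower bounds

**Theorem 10 (Limit of polynomial tolerance).** *There are absolute constants $c,t_0>0$ such that the following holds. Let $0<\eta\le1/8$, and suppose that $t=\log k/\log(1/\eta)\ge t_0$. Let $k'=k+\lfloor k^{0.9}\rfloor$ and $s\ge k$. In dimension $n=k'+1$, every $(k,k',s;\eta,\frac12-\eta)$-tester makes at least*
$$k^{\,ct/\log t}$$
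*queries.*

**Theorem 11 (Cost of distance estimation).** *There are absolute constants $k_0,\varepsilon_0,C>0$ such that the following holds. Let $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$ and $s\ge C\sqrt k/\varepsilon^5$. In dimension $n=k+1$, every $(k,k,s;\frac12-2\varepsilon,\frac12-\varepsilon)$-tester makes at least*
$$\binom{p+q}{q}^{1/32},\qquad p=\lfloor k/5\rfloor,\quad q=\lfloor(16\varepsilon)^{-4}\rfloor,$$
*queries. This is $k^{\Omega(\varepsilon^{-4})}$ for $\varepsilon\ge k^{-1/5}$, it is $2^{\Omega(k)}$ for $\varepsilon\le k^{-1/4}$, and it is $\varepsilon^{-\Omega(k)}$ for $\varepsilon\le k^{-1/3}$.*

A candidate subspace can be evaluated without learning its link function. The first theorem therefore also rules out efficient subspace recovery.

**Corollary 12 (Subspace recovery).** *In the setting of Theorem 10, consider an algorithm that is given query access to $f$ with $\mathrm{dist}(f,\mathcal J_{k,s})\le\eta$. Suppose that with probability at least $2/3$ it returns a subspace $E$ with $\dim E\le k'$ and $\|\Pi_Ef\|_1\ge4\eta$. Then it makes $k^{\Omega(t/\log t)}$ queries.*

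*Proof.* Run the algorithm three times, stopping each run at its query budget. For each returned subspace of dimension at most $k'$, estimate $\|\Pi_Ef\|_1$ within $\eta/2$, with probability at least $0.99$. For this it suffices to sample $O(\eta^{-2})$ points of $E$ and, for each of them, $O(\eta^{-2})$ points of $E^\perp$. Accept if some estimate is at least $3\eta$.

If $\mathrm{dist}(f,\mathcal J_{k'})\ge\frac12-\eta$, then every such subspace has $\|\Pi_Ef\|_1\le2\eta$. So this procedure is a tester as in Theorem 10. Its extra cost $O(\eta^{-4})=O(k^{4/t})$ is negligible when $t_0$ is large. ∎

**Remark 13 (Tightness at high accuracy).** Every $g$ with $\Gamma(g)\le s$ is within $\varepsilon/4$ in $L^2$ of its Hermite truncation at degree $O(s^2/\varepsilon^4)$ [KOS08]. In dimension $k+1$ there are $(s/\varepsilon)^{O(k)}$ coefficients up to that degree. Estimating those of $f$ takes $(s/\varepsilon)^{O(k)}$ random samples and solves the testing problem. For $\varepsilon\le k^{-1/3}$ and $s=C\sqrt k/\varepsilon^5$, the query complexity in Theorem 11 is therefore $\varepsilon^{-\Theta(k)}$.

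### 4.4 Proof of Theorem 10

Since $k\ge8^{t_0}$, we may assume that $k$ is large. With $C_0$ the constant of Proposition 3, set
$$\sigma=\eta/C_0,\qquad\alpha=1-\eta^2,\qquad b=\lceil\log(2/\sigma^2)\rceil,\qquad j=\lfloor k^{0.9}\rfloor+1.$$
Then $n-j=k$, $n-1=k'$ and $b\le C\log(1/\eta)$.

Let $a$ be the largest integer with $840\,ab\log a\le\log k$. For $t_0$ large enough,
$$a\ge5,\qquad a\ge ct/\log t,\qquad ab\log a\ge(\log k)/1680.\tag{8}$$
The last inequality follows from the maximality of $a$ and from $(a+1)\log(a+1)\le2a\log a$. Use the construction of Section 4.2 with
$$d=4ab,\qquad q=a^2b,\qquad p=a^3b,\qquad L=\lceil e^{2b}\rceil,\qquad R=e^b(128a)^d.$$
These satisfy $d<q$ and $p\ge8$.

*Sizes.* Since $r+d\le a^2d$, we have $m\le(ea^2)^d\le a^{12ab}$. Also $R\le a^{21ab}$ and $\sigma^{-2}\le L\le a^{ab}$. By the choice of $a$, each of $m,R,L,\sigma^{-2}$ is at most $k^{1/40}$. Hence $D=mj\le n/2$, and $B^2\le2k$ by (4). The surface area bound in Proposition 3 is at most $Ck^{1/2+1/40}\le k$.

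*Assumption 1.* Here $d^2/(4q)=4b$. By Lemma 7 and (5),
$$\mu_v(E_v)\ge1-\sqrt2Le^{-4b}\ge1-2\sqrt2e^{-2b}\ge1-\sigma^4\ge\alpha.$$

*Assumption 2.* Here $32d/b=128a$. By Lemma 9, each event $R^2Q_W(z_i)\ge e^{2b}$ has probability at least $e^{-b}$. These events are independent, so (6) is at most
$$(1-e^{-b})^L+e^{-b}\le2e^{-b}\le\sigma^2.$$

*Conclusion.* We have $\frac2\pi\arcsin\sqrt\alpha=1-\frac2\pi\arcsin\eta\ge1-\eta$ and $C_0\sigma=\eta$. The two cases of Proposition 3 thus imply $\mathrm{dist}(f,\mathcal J_{k,s})\le\eta$ and $\mathrm{dist}(f,\mathcal J_{k'})\ge\frac12-\eta$, respectively. So (7) applies to the tester. By (8),
$$\binom{p+q}{q}\ge a^q=\exp(a^2b\log a)\ge k^{a/1680}.$$
The prefactor in (7) is at least $c\,k^{-1/40}$. Since $a\ge ct/\log t$, the theorem follows for $t_0$ large enough. ∎

### 4.5 Proof of Theorem 11

Take $p,q$ as in the statement, and set
$$d=j=L=1,\qquad\sigma=\varepsilon/C_0,\qquad\alpha=64\varepsilon^2,\qquad R=8\sigma^{-4}.$$
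We use $\Phi(z)=(1,z)$, so that $D=2p+2\le n/2$. By (4), $B\le8\sigma^{-4}\sqrt n$. The surface area bound in Proposition 3 is then at most $C\sqrt k/\varepsilon^5$.

*Assumption 1.* Let $\mathcal A$ consist of the heaviest atom. By Lemma 7 and (5), $\mu_v(E_v)\ge1/(4\sqrt q)\ge\alpha$.

*Assumption 2.* Let $W=(w_0,w')$ be a unit vector. We claim that
$$\mathbb P(|w_0+w'\cdot z|\le\tau)\le2\tau\qquad\text{for }\tau\le1/4.$$
If $|w'|\ge1/2$, the density of $w_0+w'\cdot z$ is at most one everywhere. If $0<|w'|<1/2$, the interval $[-\frac14,\frac14]$ lies at distance at least $0.6$ from the mean $w_0$. There the density is at most $1/(0.6\sqrt{2\pi e})<1$. If $w'=0$, the probability is zero. This proves the claim. With $\tau=\sigma^2/4$, the quantity (6) is at most $2\tau+1/(R\tau)=\sigma^2$.

*Conclusion.* We have $\frac2\pi\arcsin\sqrt\alpha\ge5\varepsilon$ and $C_0\sigma=\varepsilon$. The two cases of Proposition 3 thus imply $\mathrm{dist}(f,\mathcal J_{k,s})\le\frac12-2\varepsilon$ and $\mathrm{dist}(f,\mathcal J_k)\ge\frac12-\varepsilon$. By (7),
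$$N\ge c\,\varepsilon\binom{p+q}{q}^{1/16}.$$
For $p\ge32$ and $\varepsilon$ small, $\binom{p+q}{q}^{1/32}\ge q/32\ge1/(c\varepsilon)$. This gives the stated bound. Its three consequences follow from $\binom{p+q}{q}\ge\max\{(1+p/q)^q,(1+q/p)^p\}$. ∎

## 5. The small-noise regime

We now check that an inverse-polynomial amount of noise can be tolerated. The tester follows the approach of [DMN19], which examines the rank of the gradients of a smoothed version of $f$. We give a proof in order to quantify its tolerance.

**Proposition 14.** *There is an absolute constant $c>0$ such that, for $s\ge1$, $0<\varepsilon<1/2$ and $\eta\le c\varepsilon^3/s^2$, there is a non-adaptive $(k,k,s;\eta,\varepsilon)$-tester with $\mathrm{poly}(k,s,1/\varepsilon)$ queries in every dimension.*

*Proof.* Let $T_\tau$ be the Ornstein–Uhlenbeck semigroup, which multiplies Hermite components of degree $i$ by $e^{-\tau i}$. Put
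$$\tau=(\varepsilon/48s)^2,\qquad h=T_\tau f,\qquad\Sigma=\mathbb E[\nabla h\nabla h^\top].$$
For a positive semidefinite matrix $S$, let $\mathrm{tail}(S)$ be the sum of all but its $k$ largest eigenvalues. Define
$$\Theta=\langle f,(I-T_\tau)f\rangle+\mathrm{tail}(\Sigma).$$

*Far functions.* Let $E$ be spanned by the top $k$ eigenvectors of $\Sigma$. The Gaussian Poincaré inequality on $E^\perp$ gives $\|h-\Pi_Eh\|_2^2\le\mathrm{tail}(\Sigma)$. Also $\|f-h\|_2^2\le\langle f,(I-T_\tau)f\rangle$. Hence
$$\mathrm{dist}(f,\mathrm{sign}\,\Pi_Eh)\le\|f-\Pi_Eh\|_2^2\le2\Theta.$$
So $\Theta\ge\varepsilon/2$ whenever the tester must reject.

*Close functions.* Let $g\in\mathcal J_{k,s}$ depend on a subspace $E$, with $\mathrm{dist}(f,g)\le\varepsilon\tau/72$. Such a $g$ exists whenever the tester must accept, provided $c$ is small. Ledoux's inequality [Led94, KOS08] gives $\langle g,(I-T_\tau)g\rangle\le3s\sqrt\tau$. Therefore
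$$\langle f,(I-T_\tau)f\rangle\le6s\sqrt\tau+8\,\mathrm{dist}(f,g).$$
Since $\nabla T_\tau g$ takes values in $E$,
$$\mathrm{tail}(\Sigma)\le\|\nabla T_\tau(f-g)\|_2^2\le4\,\mathrm{dist}(f,g)\sup_i\,ie^{-2\tau i}\le\mathrm{dist}(f,g)/\tau.$$
Together these give $\Theta\le\varepsilon/4$.

*Estimating $\Theta$.* It remains to estimate $\Theta$ within $\varepsilon/10$. Its first term is estimated by sampling correlated pairs.

For the second term, draw independent $x_1,\dots,x_N,y_1,\dots,y_N\sim\gamma_n$, and let $M_{il}=\nabla h(x_i)\cdot y_l/N$. Let $V$ be the matrix with rows $\nabla h(x_i)/\sqrt N$. Then $V^\top V$ is an empirical second-moment matrix with mean $\Sigma$. Given $V$, the matrix $MM^\top$ is the empirical second-moment matrix of the vectors $Vy_l$, and has mean $VV^\top$.

Since $|\nabla h|\le\tau^{-1/2}$, the sampled vectors have fourth moment at most $3/\tau^2$ in both cases. Moreover, $\mathrm{tail}(V^\top V)=\mathrm{tail}(VV^\top)$, and
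$$|\mathrm{tail}(S)-\mathrm{tail}(S')|\le|\mathrm{tr}(S-S')|+\sqrt k\,\|S-S'\|_F.$$
It follows that $\mathbb E|\mathrm{tail}(MM^\top)-\mathrm{tail}(\Sigma)|\le C\tau^{-1}\sqrt{k/N}$.

We obtain the entries of $M$ by finite differences. Rotations of the pair $(x,y)$ preserve each Hermite degree $i$ in $L^2(\gamma_{2n})$, and their generator has norm at most $i$ on that degree. By Taylor's formula,
$$\big\|h(x\cos\theta+y\sin\theta)-h(x)-\theta\,\nabla h(x)\cdot y\big\|_2\le\tfrac{\theta^2}2\sup_i\,i^2e^{-\tau i}\le\theta^2/\tau^2.$$
Each value of $h$ is estimated with variance at most $1/N'$ from $N'$ queries. This produces a matrix $\widehat M$ with
$$\big(\mathbb E\|\widehat M-M\|_F^2\big)^{1/2}\le\theta/\tau^2+2/(\theta\sqrt{N'}).$$

Finally, $\mathrm{tail}(MM^\top)^{1/2}$ is the Frobenius distance from $M$ to the matrices of rank at most $k$. It is thus 1-Lipschitz in $M$, and $\mathbb E\|M\|_F^2\le1/\tau$. Choosing $N$, $1/\theta$ and $N'$ polynomial in $k$, $1/\tau$ and $1/\varepsilon$ gives the required accuracy with probability at least $2/3$. ∎

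## 6. Conclusions

**Summary.** Testing whether a classifier is a Gaussian multi-index model takes polynomially many queries, but testing whether it is close to one does not. Polynomial query budgets tolerate only inverse-polynomial noise, and estimating the distance to inverse-polynomial accuracy takes exponentially many queries. Both lower bounds are unconditional and hold for adaptive algorithms.

**Limitations and Future Work.** At a constant gap our lower bound is quasi-polynomial, and we do not know whether the true complexity is exponential. Our instances use general link functions and a surface area bound of at least $\sqrt k$. They say nothing about structured subclasses such as intersections of halfspaces. It also remains to determine the exact trade-off between the noise level, the excess dimension $k'-k$, and the number of queries.

## References

- [AT07] R. Adler and J. Taylor. *Random Fields and Geometry.* Springer, 2007.
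- [BBP23] A. Bietti, J. Bruna and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
- [CDL+24] X. Chen, A. De, Y. Li, S. Nadimpalli and R. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. *SODA*, 2024.
- [CP23] X. Chen and S. Patel. New lower bounds for adaptive tolerant junta testing. *FOCS*, 2023.
- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- [DK22] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
- [DKK+24] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.
- [DKRS23] I. Diakonikolas, D. Kane, L. Ren and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023.
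- [DKS17] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DMN19] A. De, E. Mossel and J. Neeman. Is your function low-dimensional? *COLT*, 2019.
- [DMN21] A. De, E. Mossel and J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021.
- [FF06] E. Fischer and L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing* 2, 2006.
- [HM13] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
- [Ind61] J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12, 1961.
- [KOS08] A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- [Led94] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118, 1994.
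- [Nad26] S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.
- [NP24] S. Nadimpalli and S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. *STOC*, 2024.
- [NSV03] F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.* 14, 2003.
- [PRR06] M. Parnas, D. Ron and R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. System Sci.* 72, 2006.
- [Sze39] G. Szegő. *Orthogonal Polynomials.* American Mathematical Society, 1939.
- [TY26] A. Tal and W. Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

## Appendix A. Proofs of Section 4.1

### A.1 The quadrature rule: proof of Lemma 7

Let $F(x)=x^{2i}$. Let $\widetilde F$ be the polynomial of degree at most $2q-1$ that agrees with $F$ to first order at the $q$ atoms. Since $F^{(2q)}\ge0$, the remainder formula for Hermite interpolation gives $\widetilde F\le F$. Hence
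$$\mathbb EA^{2i}=\mathbb E\widetilde F(A)=\int\widetilde F\,d\gamma_1\le\int x^{2i}d\gamma_1.$$
Summing the exponential series gives $\mathbb Ee^{A^2/4}\le\sqrt2$.

The function $y(x)=e^{-x^2/4}H_q(x)$ solves $y''+(q+\frac12-\frac{x^2}4)y=0$. By Sturm's comparison theorem, consecutive atoms are at distance at least $\pi/\sqrt{q+1/2}\ge2/\sqrt q$. The open interval $(-d/\sqrt q,d/\sqrt q)$ therefore contains at most $d$ atoms. By Markov's inequality, its complement has mass at most $\sqrt2e^{-d^2/(4q)}$.

Finally, $\mathbb EA^2=1$, so the interval $(-2,2)$ has mass at least $3/4$. It contains at most $2\sqrt q+1\le3\sqrt q$ atoms, and one of them has mass at least $1/(4\sqrt q)$. ∎

### A.2 The hidden direction: proof of Lemma 8

Let $\phi_i$ be the component of $\phi$ of Hermite degree $i$. Put
$$c_i(v)=\int\phi(z)H_i(v\cdot z)\,d\gamma_r=\langle\phi_i,H_i(v\cdot{})\rangle.$$
We have $\langle H_i(v\cdot{}),H_i(v'\cdot{})\rangle=(v\cdot v')^i$. The operator $\mathbb E_v[H_i(v\cdot{})\otimes H_i(v\cdot{})]$ therefore has squared Hilbert–Schmidt norm
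$$\mathbb E_{v,v'}(v\cdot v')^{2i}=\prod_{l=1}^i\frac{2l-1}{2l-1+2p}\le\prod_{l=1}^i\frac l{l+p}=\binom{p+i}{i}^{-1}.$$
It follows that $\mathbb E_vc_i(v)^2\le\|\phi_i\|_2^2\binom{p+i}{i}^{-1/2}$. Using Cauchy–Schwarz, $\|\phi\|_2\le1$ and $p\ge8$, we obtain
$$\Big(\sum_{i\ge2q}\big(\mathbb E_vc_i^2\big)^{1/2}\Big)^2\le\sum_{i\ge2q}\binom{p+i}{i}^{-1/2}\le\binom{p+q}{q}^{-1/4}\sum_{i\ge1}\binom{8+i}{i}^{-1/4}\le C\binom{p+q}{q}^{-1/4}.\tag{9}$$
In particular, $\sum_i|c_i(v)|<\infty$ for almost every $v$.

The $c_i(v)$ are the Hermite coefficients of the continuous function $x\mapsto\mathbb E\,\phi(xv+P_{v^\perp}z)$. Cramér's inequality, in the sharp form of [Ind61], states that $|H_i(x)|\le e^{x^2/4}$ for all $i$ and $x$. So for almost every $v$, the Hermite series converges locally uniformly to this function. Since $\mathbb EH_i(A)=0$ for $1\le i<2q$,
$$\int\phi\,d\nu_v-\int\phi\,d\gamma_r=\sum_{i\ge2q}c_i(v)\,\mathbb EH_i(A).$$
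By Cramér's inequality and Lemma 7, $|\mathbb EH_i(A)|\le\sqrt2$. Minkowski's inequality and (9) finish the proof. ∎

### A.3 Values of polynomials: proof of Lemma 9

We use the comparison inequality of Nazarov, Sodin and Volberg [NSV03], which combines their geometric lemma for log-concave measures with the Remez inequality. For a log-concave probability measure $\nu$, a polynomial $Q$ of degree at most $\ell$, and any $\tau>0$ and $\lambda\ge1$, it states that
$$\nu\big(|Q|\ge(4\lambda)^\ell\tau\big)\le\nu\big(|Q|\ge\tau\big)^\lambda.$$

Take $\nu=\gamma_r$, $\ell=2d$ and $\tau=(16\ell/b)^{-\ell}$. Suppose that $\gamma_r(Q\ge\tau)<e^{-b}$. Then $Y=\frac14(Q/\tau)^{1/\ell}$ satisfies $\mathbb P(Y\ge\lambda)\le e^{-b\lambda}$ for all $\lambda\ge1$. Since $b\le\ell$,
$$\mathbb EY^\ell\le1+\ell!/b^\ell\le2(\ell/b)^\ell.$$
Hence
$$1=\int Q\,d\gamma_r=4^\ell\tau\,\mathbb EY^\ell\le2\cdot4^{-\ell}<1,$$
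a contradiction. ∎
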